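# ON THE CRITICAL GRADIENT GROWTH OF THE COST IN CONTROL BY SOBOLEV COEFFICIENTS OF ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an elliptic Dirichlet problem with a monotone Lipschitz lower order term in a rectangular parallelepiped in $R^n$, $n\ge3$. The diagonal leading coefficients are controls with values in $[1,K]$, bounded in $W^1_m$, where $2\le m<n$. Let $r_*$ be the critical order of growth in $\nabla u$ below which every integral cost depending on the state, its gradient and these coefficients is finite and attains its minimum. For $K\ge K_0(n)$ we prove that
$$\frac{c}{\sqrt K\log K}\,e^{-C(m-2)\sqrt K}\le r_*-m\le\frac{C}{\sqrt K}\,e^{-c(m-2)\sqrt K},$$
where $c,C$ depend only on $n$. The upper bound comes from a linear equation with a smooth right-hand side and a scalar coefficient that is singular on a Cantor set. The lower bound shows that this example is optimal up to the constants and the factor $\log K$.

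In Tagiyev's paper [1] the coefficients of a diagonal operator in $R^3$ are controls bounded in $W^1_m$, $m>3$, and the cost may grow like $|\nabla u|^r$ with any $r<6$. We ask how much of this growth survives when $m$ is below the dimension $n$.

For $m=n$, second derivatives were estimated by Miranda [2], and gradient estimates uniform on bounded sets of coefficients were recently obtained by Lan [3]. For measurable coefficients of contrast $K$, the gradient is locally integrable with exponent $2+cK^{-1/2}$ [4, 5]. Little seems to be known between these cases. Coefficients in $W^1_4$ and bounded data give $\nabla u\in L_4$; see [6, 7]. Examples of Meyers' type [4, 6] are singular on a subspace of integer codimension $l>m$, have non-diagonal matrices, and leave $\nabla u$ in $L_l$. Guerra [9] recently proved that the Hölder exponent $e^{-C\sqrt K}$ of Bombieri and Giusti [8] has the right form for $n\ge3$. A small Hölder exponent does not by itself exclude $\nabla u\in L_n$, however.

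We construct solutions whose Hölder exponent is at most $CK^{-1/2}e^{-c\delta\sqrt K}$ on a whole set of dimension $n-2-\delta$, for $CK^{-1/2}\le\delta<n-2$. We also prove a converse estimate. Together they determine the order of $\log(1/(r_*-m))$ uniformly in $m$ and large $K$. This includes the passage from a gain of power type at $m=2$ to an exponentially small gain for $m>2$.

The separation of two conducting regions by a barrier, used below, is akin to the double well mechanism of [9]. Cantor singular sets were used for nonuniformly elliptic functionals in [10]. Approximation of matrices by scalar coefficients goes back to [11], and the logarithmic test function of Section 3 to Moser [15].

**1. Statement of the problem.** Let $\Omega\subset R^n$, $n\ge3$, be a parallelepiped with edges parallel to the axes. The state $u\in\mathring W^1_2(\Omega)$ is the weak solution of
$$-\sum_{i=1}^n\frac{\partial}{\partial x_i}\Big(k_i(x)\frac{\partial u}{\partial x_i}\Big)+f(x,u,q)=f_0(x),\qquad u|_{\partial\Omega}=0,\tag{1}$$
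where $f_0\in L_{n-1}(\Omega)$. For $n=3$ this is the class of right-hand sides in [1]. The set $V$ consists of the measurable controls $\vartheta=(k_1,\dots,k_n,q)$ with
$$k_i\in W^1_m(\Omega),\quad 1\le k_i\le K,\quad \|\nabla k_i\|_{L_m(\Omega)}\le d,\quad q_0\le q\le q_1.\tag{2}$$
The functional to be minimized on $V$ is
$$J(\vartheta)=\int_\Omega F(x,u,\nabla u,k_1,\dots,k_n)\,dx.\tag{3}$$
Here $f$ and $F$ are Carathéodory functions subject to three conditions.

1) $f(x,0,q)=0$, and $0\le[f(x,u,q)-f(x,w,q)](u-w)\le L(u-w)^2$.

2) For each $R>0$ there is $F_R\in L_1(\Omega)$ such that $|F(x,u,\xi,k)|\le F_R(x)+M|\xi|^r$ whenever $|u|\le R$.

3) For each bounded $u\in\mathring W^1_2(\Omega)$, the map $q\mapsto f(\cdot,u,q)$ is weakly continuous in $L_2(\Omega)$ on the feasible $q$.

These follow conditions 1)–3) of [1], where $f(x,0,q)=0$ is used implicitly. In place of the complete continuity assumed there, we take $F$ independent of $q$. The state exists and is unique by monotonicity.

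An exponent $r\ge2$ is called *admissible* if, for every $d>0$ and all data satisfying 1)–3), the functional $J$ is finite on $V$ and attains its minimum. Let $r_*=r_*(m,K)$ be the supremum of the admissible exponents.

The letters $c,C$, with or without indices, denote positive constants depending only on $n$. Constants $M$ may depend on all fixed parameters, but not on the control, the point or the scale. Standard estimates for weak solutions are taken from [16, Ch. 8].

**2. Construction of the example.** Fix $0<\delta<n-2$ and put
$$s=n-2-\delta,\qquad\lambda=2^{-(n-1)/s}<1/2.$$
Write $x=(y,x_n)$ and identify $R^{n-1}$ with $\{x_n=0\}$. Let $S_ix=\lambda x+(1-\lambda)z_i$, where $z_i$ runs over the vertices of $[-1,1]^{n-1}$. For a finite word $\omega$ of indices, $S_\omega$ denotes the corresponding composition. There are $\lambda^{-sj}$ words of length $j$.

Let $E=\bigcup_i S_iE$ be the resulting Cantor set, of dimension $s$, and let $\rho=\operatorname{dist}(\cdot,E)$. The natural probability measure $\mu$ on $E$ satisfies
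$$\mu(B_R(x))\le CR^s\ \ (R>0),\qquad \mu(B_R(z))\ge cR^s\ \ (z\in E,\ R\le1).\tag{4}$$
These constants do not depend on $\delta$, because $\lambda^s=2^{1-n}$.

**Lemma 1.** *There is a measurable vector field $b$ on $R^{n-1}$ with*
$$|b|\le1,\qquad\operatorname{div}b=2c_1\delta/\rho\tag{5}$$
*in the sense of distributions. There are also a number $0<h\le1-2\lambda$ and a smooth subharmonic function $v$ on $R^n\setminus E$ such that, where $0<\rho\le h$,*
$$|v-\log\rho|\le M,\qquad|\nabla v|\le C_1/\rho,\qquad\partial_nv|_{x_n=0}\ge c_2\delta/\rho.\tag{6}$$

**Proof.** Let $B'_R$ be a ball in $R^{n-1}$ and let $t\le R$. By (4), the set $B'_R\cap\{\rho<t\}$ is covered by $C(R/t)^s$ balls of radius $2t$. Its measure is therefore at most $CR^st^{1+\delta}$, and
$$\int_{B'_R}\rho^{-1}dy\le C\delta^{-1}R^{n-2}.$$
The Meyers–Ziemer theorem [12] states that a measure $\nu$ on $R^{n-1}$ with $\nu(B'_R)\le\Lambda R^{n-2}$ for all balls satisfies $\int|\varphi|\,d\nu\le C\Lambda\int|\nabla\varphi|\,dy$ for $\varphi\in C_0^\infty$. Thus, for small $c_1$, the functional $\nabla\varphi\mapsto-2c_1\delta\int\varphi/\rho\,dy$ has norm at most one on a subspace of $L_1$. The Hahn–Banach theorem gives (5); cf. [13].

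Put $\beta=n-2-\delta/2\ge1/2$ and $\varepsilon=\beta\delta/(2n^2)\le1/2$. The kernel $\mathcal N(x)=|x|^{-\beta}-\varepsilon x_n|x|^{-\beta-1}$ satisfies
$$\Delta\mathcal N=|x|^{-\beta-2}\Big[-\frac{\beta\delta}2+\varepsilon(\beta+1)(n-1-\beta)\frac{x_n}{|x|}\Big]\le0.$$
Hence $\Psi=\mathcal N*\mu$ is positive and superharmonic off $E$, and $v=-(2/\delta)\log\Psi$ is subharmonic there.

Choose $h\le1-2\lambda$ with $(2h)^{\delta/2}\le1/2$, and set
$$I_\theta(x)=\int|x-z|^{-\theta}d\mu(z)=\theta\int_{\rho(x)}^\infty\mu(B_t(x))\,t^{-\theta-1}dt.$$
Apply (4), using the lower bound for $2\rho\le t\le1$. For $\rho\le h$ this gives
$$c\le\delta\rho^{\delta/2}I_\beta\le C,\qquad c\le\rho^{1+\delta/2}I_{\beta+1}\le C.$$
We have $I_\beta/2\le\Psi\le2I_\beta$ and $|\nabla\Psi|\le CI_{\beta+1}$. On $x_n=0$ we have $-\partial_n\Psi=\varepsilon I_{\beta+1}$. These relations imply (6). Lemma 1 is proved.

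Let $P=(-1-h,1+h)^{n-1}\times(0,h)$.

**Lemma 2.** *There are $C_0,C_2,c_3$ such that, if $\delta\sqrt K\ge C_0$, then*
$$\alpha:=C_2K^{-1/2}e^{-c_3\delta\sqrt K}\le1/2\tag{7}$$
*and the following holds. There are a number $0<a\le\alpha/2$, a measurable symmetric matrix $A$ on $P$ with eigenvalues in $[n+1,K/3]$, and a function $U\in C(\overline P)$, locally Lipschitz in $P$, such that $\operatorname{div}(A\nabla U)\ge0$ in $P$ and*
$$0\le U\le Mx_n^a,\qquad|\nabla U|\le Mx_n^{a-1},\tag{8}$$
$$U=0\ \text{ if }x_n\le\rho(y),\qquad U\ge M^{-1}x_n^a\ \text{ if }y\in E.\tag{9}$$

**Proof.** Put
$$\tau^2=\frac{K}{20000(n+1)},\qquad T=c_1\delta\tau,\qquad G(t)=\frac{1-e^{-T(t-1)}}{1-e^{-T}},$$
$$a=\frac{G'(2)}{c_2\delta\tau^2}=\frac{c_1}{c_2\tau(e^T-1)}.$$
Then $G(1)=0$, $G(2)=1$, $G''=-TG'$ and $G'(2)\le1$. For large $C_0$ we have $\tau\ge1$, $T\ge1$ and $c_2\delta\tau\ge2C_1$. The inequality $T\ge1$ gives $2a\le\alpha$ for suitable $C_2,c_3$. A further increase of $C_0$ gives $\alpha\le1/2$.

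Let $W=e^{av}$ and $W_0(y)=W(y,0)$. In the rest of this proof $\rho$ means $\rho(y)$. By (6),
$$\tau|\nabla W_0|\le\tfrac12G'(2)\frac{W_0}\rho,\qquad\tau^2\partial_nW(y,0)\ge G'(2)\frac{W_0}\rho.\tag{10}$$
Define
$$U(y,x_n)=\begin{cases}0,&x_n\le\rho,\\ W_0(y)\,G(x_n/\rho),&\rho<x_n<2\rho\quad\text{(the layer)},\\ W(y,x_n-2\rho),&x_n\ge2\rho,\ x_n>0\quad\text{(the core)}.\end{cases}$$
This function is continuous. In the core, the distance from $(y,x_n-2\rho)$ to $E$ lies between $x_n/3$ and $x_n$. Hence (6) implies (8) and (9).

We first construct the matrix up to a constant factor. Where $x_n\le\rho$, take $A=I$. Let $0\le\varphi\in C_0^\infty(P)$, and for any function write $\hat\varphi(y,t)=\varphi(y,t\rho(y))$.

*The core.* The map $\Theta(y,x_n)=(y,x_n+2\rho(y))$ is bi-Lipschitz and has Jacobian one. Take $A=\tau^2(D\Theta\,D\Theta^{T})\circ\Theta^{-1}$. Its eigenvalues lie in $[\tau^2/6,6\tau^2]$. Since $\Delta W\ge0$, Green's formula and (10) give
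$$\int_{\rm core}A\nabla U\cdot\nabla\varphi\,dx=\tau^2\int_{x_n>0}\nabla W\cdot\nabla(\varphi\circ\Theta)\,dx\le-G'(2)\int\frac{W_0}{\rho}\,\hat\varphi(y,2)\,dy.\tag{11}$$

*The layer.* Put $t=x_n/\rho$ and $U_n=\partial_nU=W_0G'(t)/\rho>0$. We prescribe the flux
$$Z=U_n\,\big(\tau b,\ 1+\tau t\,b\cdot\nabla\rho\big).$$
By the chain rule,
$$Z\cdot\nabla\varphi=U_n\,(\partial_n\varphi+\tau b\cdot\nabla_y\hat\varphi).$$
Since $G'(t)\ge G'(2)$, inequality (10) gives $\tau|\nabla_y\hat U|\le U_n/2$. Consequently
$$Z\cdot\nabla U\ge U_n^2/2,\qquad|\nabla U|\le4U_n,\qquad|Z|\le4\tau U_n.$$
For $X=Z-\nabla U/64$ we get $X\cdot\nabla U\ge U_n^2/4$ and $|X|\le5\tau U_n$. The symmetric matrix
$$A=\frac1{64}I+\frac{X\otimes X}{X\cdot\nabla U}$$
therefore has eigenvalues in $[1/64,101\tau^2]$ and satisfies $A\nabla U=Z$.

We have $dx=\rho\,dy\,dt$ and $\tau\operatorname{div}b=2T/\rho$. The support of $\hat\varphi$ stays away from $E$. Integration by parts in $t$ and $y$ yields
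$$\begin{aligned}\int_{\rm layer}Z\cdot\nabla\varphi\,dx&=\int_1^2\!\!\int W_0G'\Big(\frac{\partial_t\hat\varphi}\rho+\tau b\cdot\nabla_y\hat\varphi\Big)dy\,dt\\&=\int\frac{W_0}\rho\big[G'\hat\varphi\big]_{t=1}^{t=2}dy-\int_1^2\!\!\int G'\hat\varphi\Big(\frac{TW_0}\rho+\tau b\cdot\nabla W_0\Big)dy\,dt\\&\le G'(2)\int\frac{W_0}\rho\,\hat\varphi(y,2)\,dy.\end{aligned}$$
The last step uses (10) and $T\ge1$. Adding (11), we see that $U$ is a subsolution. Multiplying $A$ by $64(n+1)$ places its eigenvalues in $[n+1,K/3]$. Lemma 2 is proved.

To replace $A$ by a scalar coefficient we use two facts from homogenization theory. For a bounded open set $D$, let $\mathcal M(D)$ be the set of measurable symmetric matrices on $D$ with eigenvalues in $[1,K]$.

(a) $G$-convergence makes $\mathcal M(D)$ a compact metrizable space. It passes to restrictions to open subsets, follows from convergence almost everywhere, and implies weak $W^1_2$ convergence of solutions of Dirichlet problems [14, Ch. 1].

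(b) Let $\lambda^-=2K/(K+1)$ and $\lambda^+=(K+1)/2$. By the theorem of Murat–Tartar and Lurie–Cherkaev [14, Theorems 2.1.2, 2.2.13], a symmetric matrix field is a $G$-limit of scalar coefficients with values in $\{1,K\}$ if almost everywhere its eigenvalues $\lambda_i$ lie in $[\lambda^-,\lambda^+]$ and
$$\sum_i\frac1{\lambda_i-1}\le\frac1{\lambda^--1}+\frac{n-1}{\lambda^+-1},\qquad\sum_i\frac1{K-\lambda_i}\le\frac1{K-\lambda^-}+\frac{n-1}{K-\lambda^+}.$$

Eigenvalues in $[n+1,K/3]$ meet these conditions. The left sides are then at most $1$ and $3n/(2K)$, while the right sides exceed $1$ and $(2n-1)/K$.

**Theorem 1.** *Let $C_0K^{-1/2}\le\delta<n-2$, $1\le m<2+\delta$ and $d>0$, and let $\alpha$ be given by (7). In any bounded domain $\Omega\subset R^n$ there are $f_0\in C_0^\infty(\Omega)$ and a scalar $k\in W^1_m(\Omega)$, with $1\le k\le K$ and $\|\nabla k\|_{L_m}\le d$, such that the solution $u\in\mathring W^1_2(\Omega)$ of $-\operatorname{div}(k\nabla u)=f_0$ satisfies*
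$$\nabla u\notin L_r(\Omega)\quad\text{for }r=\frac{2+\delta}{1-\alpha}.\tag{12}$$
*Moreover, the pointwise Hölder exponent of $u$ is at most $\alpha$ on a compact set of Hausdorff dimension $n-2-\delta$.*

**Proof.** *The coefficient.* The boxes $S_iP\subset P$ have disjoint closures, since $h\le1-2\lambda$. Put $D=P\setminus\bigcup_iS_i\overline P$. The sets $S_\omega D$, over all finite words including the empty one, are disjoint and cover $P$ up to a null set.

Consider the functions $\kappa$ with $1\le\kappa\le K$ and $\kappa-1\in C_0^\infty(D)$. By (a) and (b), their closure in $\mathcal M(D)$ contains every $A\circ S_\omega|_D$. By compactness, for each integer $l$ there is a *finite* set of such functions which contains, for every $\omega$, an element $\kappa_\omega$ within distance $1/l$ of $A\circ S_\omega|_D$.

Put $k^{(l)}=\kappa_\omega\circ S_\omega^{-1}$ on $S_\omega D$. Extend it evenly in $x_n$, and by $1$ elsewhere. It is smooth off $E$. Since only finitely many $\kappa_\omega$ occur,
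$$\sum_\omega\int_{S_\omega D}|\nabla k^{(l)}|^mdx\le M(l)\sum_j\lambda^{-sj}\lambda^{(n-m)j}=M(l)\sum_j\lambda^{(2+\delta-m)j}<\infty.$$
Thus $k^{(l)}-1$ is a series of disjointly supported test functions that converges in $W^1_m(R^n)$.

For any sequence of words $\omega_l$, take a subsequence along which both $k^{(l)}\circ S_{\omega_l}$ and $A\circ S_{\omega_l}$ converge in $\mathcal M(P)$. By (a), the limits agree on each $S_{\omega'}D$, hence almost everywhere. It follows that
$$\sup_\omega\operatorname{dist}_{\mathcal M(P)}\big(k^{(l)}\circ S_\omega,\ A\circ S_\omega\big)\to0\quad\text{as }l\to\infty.\tag{13}$$

*Comparison at one scale.* Let $\Sigma$ be the closed upper face of $P$. The set $\Sigma'=\bigcup_iS_i\Sigma$ is a compact subset of $P$. Let $\mathcal H(B,g)$ solve $\operatorname{div}(B\nabla\mathcal H)=0$ in $P$ with boundary values $g$.

The map $\mathcal H:\mathcal M(P)\times C(\partial P)\to C(\Sigma')$ is continuous. For a fixed smooth $g$, continuity in $B$ follows from (a) and the De Giorgi estimate. The maximum principle then gives joint continuity.

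For $\omega$ of length $j$ put $U_\omega=\lambda^{-aj}U\circ S_\omega$. By (8), these functions form a precompact family in $C(\overline P)$. By Lemma 2, $U_\omega\le\mathcal H(A\circ S_\omega,U_\omega)$. Hence, by (13), for each $\eta>0$ there is $l$ such that $k=k^{(l)}$ satisfies
$$U_\omega\le\mathcal H(k\circ S_\omega,U_\omega)+\eta\quad\text{on }\Sigma'\text{ for all }\omega.\tag{14}$$

*Iteration.* Let $w$ solve $\operatorname{div}(k\nabla w)=0$ in a ball centred at $0$ and containing $\overline P$, with boundary values $x_n$. It is continuous, odd in $x_n$, and positive for $x_n>0$. Let $\theta_j$ be the maximum of $U/w$ on the faces $S_\omega\Sigma$ with $|\omega|=j$.

The base of each box $S_\omega P$ of generation $j$ contains the $h\lambda^j$-neighbourhood of $S_\omega E$ in $R^{n-1}$, and these bases are disjoint. On the lateral faces we therefore have $\rho(y)\ge h\lambda^j\ge x_n$, so $U=0$ there. Also $U=0$ on the base.

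Thus $\tilde w=\theta_j\lambda^{-aj}w\circ S_\omega$ dominates $U_\omega$ on $\partial P$, and (14) gives $\tilde w\ge U_\omega-\eta$ on $\Sigma'$. By (9), $U_\omega\ge M^{-1}$ at the points $(z,\lambda h)\in\Sigma'$ with $z\in E$. For $\eta\le1/(2M)$, Harnack's inequality yields
$$\tilde w\ge1/M_1\quad\text{on }\Sigma',$$
where $M_1$ does not depend on $\eta$, $l$ or $\omega$. Therefore $U_\omega\le(1+M_1\eta)\tilde w$ on $\Sigma'$, which means that $\theta_{j+1}\le(1+M_1\eta)\theta_j$.

Now fix $\eta$, and with it $l$, so that also $1+M_1\eta\le\lambda^{-a}$. Then
$$w\ge\frac{\lambda^{aj}}{M_1\theta_j}\ge M^{-1}\lambda^{\alpha j}\quad\text{on }S_\omega\Sigma',\quad|\omega|=j.\tag{15}$$
Since $w=0$ on $x_n=0$, the Hölder exponent of $w$ is at most $\alpha$ at each point of $E$.

Apply Hölder's inequality on the vertical segments from $x_n=0$ to $S_\omega\Sigma'$, and sum over $|\omega|=j$. For $r$ as in (12), estimate (15) gives
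$$\int_{P\cap\{x_n<h\lambda^j\}}|\nabla w|^rdx\ge M^{-1}\lambda^{j(n-s-r+\alpha r)}=M^{-1}.$$
The measure of the domain of integration tends to zero. Hence $\nabla w\notin L_r(P)$.

Finally, let $u=\zeta w$, where $\zeta$ is a smooth cutoff in the ball, equal to one near $\overline P$. Then $f_0=-\operatorname{div}(k\nabla u)$ vanishes near $E$ and is smooth elsewhere. A translation and a dilation by a small factor $\varepsilon$ place the construction in $\Omega$. They multiply $\|\nabla k\|^m_{L_m}$ by $\varepsilon^{n-m}$, so the bound $d$ can be met. Theorem 1 is proved.

**3. The converse estimate.** Let $Q_0$ be a unit cube and $\mathcal D_j$ the family of its dyadic subcubes of side $2^{-j}$. We write $\ell_Q$ for the side of $Q$, and $tQ$ for the concentric open cube of side $t\ell_Q$. If a dyadic cube $R$ strictly contains a dyadic cube $Q$, then $5Q\subset3R$ and $9Q\subset5R$.

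The next lemma requires no regularity of the coefficients.

**Lemma 3.** *Let $K\ge2$ and $K^{-1/2}\le\gamma\le n-1$. There are an integer $N\ge2$ and a number $p$ with*
$$2n+4\le p\le Ce^{C_3\gamma\sqrt K}\log K\tag{16}$$
*such that, for every $A\in\mathcal M(7Q_0)$, every bounded weak solution of $\operatorname{div}(A\nabla w)=0$ in $7Q_0$ satisfies*
$$\sum_{Q\in\mathcal D_N}\big(\operatorname{osc}_{7Q}w\big)^p\le2^{N(n-2-\gamma)}\big(\operatorname{osc}_{7Q_0}w\big)^p.\tag{17}$$

**Proof.** We may assume that $\inf w=0$ and $\sup w=1$, so that $0<w<1$. Put $H=C_3\gamma\sqrt K$, with $C_3$ to be chosen.

A *level* is a pair $(g,t)$, where $g$ is one of the functions $-\log(2w)$ and $-\log(2(1-w))$, and $0<t<H$. We give the set of levels the uniform probability measure. For a given level put
$$Z_t=\{g>t\},\qquad\sigma(O)=\int_{O\cap Z_t}|\nabla g|^2dx.$$

Both functions $g$ satisfy $\operatorname{div}(A\nabla g)=A\nabla g\cdot\nabla g$. Test this equation with $\eta^2\chi(g)$, where $\chi\ge0$ is nondecreasing, and discard the nonnegative term containing $\chi'$. Apply Cauchy's inequality for the form $A$, and let $\chi$ tend to the indicator of $(t,\infty)$. This gives
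$$\int\eta^2d\sigma\le4K\int_{Z_t}|\nabla\eta|^2dx,\qquad\eta\in C_0^\infty(7Q_0).\tag{18}$$
In particular, $\sigma(5Q_0)\le CK$.

Call a dyadic cube $R$ *good* for the level if
$$|Z_t\cap5R|\le C_4\frac{\ell_R}H\int_{Z_t\cap5R}|\nabla g|\,dx.\tag{19}$$

*Step 1. For a suitable $C_4$, independent of $H$, each cube is good with probability at least $1/4$.*

The two sets $\{g>0\}$ are disjoint. So for one choice of $g$ we have $\psi(t):=|Z_t\cap5R|/|5R|\le1/2$ for all $t>0$. Put
$$Y(t)=\frac1H\int_t^H\psi(t')^{1-1/n}dt'\in[0,1].$$
The coarea formula and the relative isoperimetric inequality give
$$\int_{Z_t\cap5R}|\nabla g|\,dx\ge c\,\ell_R^{n-1}HY(t).$$
Thus, for a suitable $C_4$, (19) holds whenever $\psi(t)\le4n^2Y(t)$.

At any other $t$ we have $\psi(t)>0$, and so $Y(t)>0$ by right continuity of $\psi$. At almost all such $t$,
$$-(Y^{1/n})'=\frac1{nH}\Big(\frac\psi Y\Big)^{1-1/n}\ge\frac2H.$$
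These $t$ therefore have measure at most $H/2$, which proves the claim.

*Step 2. The energy decays along chains of good cubes.*

Fix a level and consider only cubes of generations $0,\dots,N$. The *rank* of $Q$ is the number of good cubes strictly containing it. Let $O_i$ be the union of the cubes $5Q$ over all $Q$ of rank at least $i$. Let $\mathcal F$ be the family of good cubes of rank at least $i$.

Choose cutoffs $0\le\zeta_R\in C_0^\infty(5R)$, equal to one on $3R$, with $|\nabla\zeta_R|\le C/\ell_R$. Put
$$\eta=\sum_{R\in\mathcal F}\zeta_R,\qquad\Gamma=\sum_{R\in\mathcal F}\ell_R^{-1}\mathbf 1_{5R}.$$
Then $|\nabla\eta|\le C\Gamma$, and $\eta\ge l$ on $O_{i+l}$ for every integer $l\ge1$. The cubes $5R$ of each generation have bounded overlap, so summing a geometric progression gives $\Gamma^2\le C\sum_{\mathcal F}\ell_R^{-2}\mathbf 1_{5R}$. By (19),
$$\int_{Z_t}\Gamma^2dx\le\frac CH\int_{Z_t}\Gamma|\nabla g|\,dx.$$
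Since $\Gamma$ vanishes outside $O_i$, Cauchy's inequality gives $\int_{Z_t}\Gamma^2dx\le CH^{-2}\sigma(O_i)$. Together with (18), this yields
$$l^2\sigma(O_{i+l})\le CKH^{-2}\sigma(O_i).$$

Take $l=\lceil1/\gamma\rceil\le n/\gamma$. Then $\sigma(O_{i+l})\le CC_3^{-2}\sigma(O_i)$. Fix $C_3$ so that this factor is at most $2^{-16n}$. Iteration gives
$$\sigma(O_i)\le CK\,2^{-16\gamma i}.\tag{20}$$

*Step 3. Few cubes retain almost all of the oscillation.*

Put $\varepsilon=e^{-H}/12$, and call $Q\in\mathcal D_N$ *marked* if $\operatorname{osc}_{7Q}w>1-\varepsilon$.

The rank of the parent of $Q$ is at most $N-1$. By Step 1 its mean is at least $(N-1)/4$. It is therefore at least $(N-1)/8$ with probability at least $1/8$. Fix a level for which this happens for at least one eighth of the marked cubes. For these cubes, $9Q\subset O_i$ with $i=\lceil(N-1)/8\rceil$.

Every nonnegative subsolution $\phi$ satisfies
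$$\sup_{7Q}\phi^2\le CK^{n/2}\ell_Q^{-n}\int_{9Q}\phi^2dx.\tag{21}$$
The power of $K$ comes from Moser's iteration: the step with exponent $p_j=2(n/(n-2))^j$ contributes $K^{1/p_j}$ to $\sup\phi$, and $\sum_{j\ge0}1/p_j=n/4$.

Apply (21) to $(2\varepsilon-w)_+$ and $(w-1+2\varepsilon)_+$ in a marked cube. Each of the sets $\{w<2\varepsilon\}$ and $\{w>1-2\varepsilon\}$ then fills a fraction at least $cK^{-n/2}$ of $9Q$. The function $\min\{(g-t)_+,1\}$ equals one on one of these sets and zero on the other. Poincaré's inequality gives
$$\sigma(9Q)\ge cK^{-n/2}2^{-N(n-2)}.$$
By (20) and bounded overlap, the number of marked cubes is at most $CK^{1+n/2}2^{N(n-2-2\gamma)}$.

*Step 4. Summation.*

By (21) and the inequalities of Poincaré and Caccioppoli,
$$\sum_{Q\in\mathcal D_N}(\operatorname{osc}_{7Q}w)^2\le CK^{n/2}2^{N(n-2)}\int_{5Q_0}|\nabla w|^2dx\le CK^{1+n/2}2^{N(n-2)}.$$
Treating marked and unmarked cubes separately, we bound the left side of (17) by
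$$C_5K^{1+n/2}2^{N(n-2)}\big(2^{-2\gamma N}+e^{-\varepsilon(p-2)}\big).$$
Let $N\ge2$ be the least integer with $2^{\gamma N}\ge2C_5K^{1+n/2}$, and put $p=2n+4+2\gamma N/\varepsilon$. Then (17) holds. Since $\gamma N\le C\log K$, so does (16). Lemma 3 is proved.

**Theorem 2.** *In the setting of Section 1, let $K\ge2$ and $2\le m<n$, and let condition 1) hold. There is an exponent*
$$r_1=r_1(n,m,K)\ge m+\frac{c}{\sqrt K\log K}\,e^{-C(m-2)\sqrt K}\tag{22}$$
*such that the solutions of (1) satisfy $\|u\|_{L_\infty(\Omega)}+\|\nabla u\|_{L_{r_1}(\Omega)}\le M$ for all $\vartheta\in V$.*

**Proof.** Apply Lemma 3 with $\gamma=m-2+K^{-1/2}$, and put
$$\varkappa=K^{-1/2}/p,\qquad r_1=m+\varkappa.$$
Then (22) holds and $r_1<n+1<p$.

By condition 1), $f(x,u,q)$ equals $u$ times a function with values in $[0,L]$. Since $n-1>n/2$, it follows that $|u|\le M$. Hence $\Phi=f_0-f(\cdot,u,q)$ is bounded in $L_{n-1}(\Omega)$.

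Extend $u$ and $\Phi$ to $R^n$ by odd reflections in the faces of $\Omega$, and extend $A=\operatorname{diag}(k_1,\dots,k_n)$ by even reflections. Then $A\in W^1_{m,\rm loc}$ and $-\operatorname{div}(A\nabla u)=\Phi$ in $R^n$. It suffices to estimate $\nabla u$ in a unit cube $Q_0$.

*Oscillations.* Let $X_j^p=\sum_{Q\in\mathcal D_j}(\operatorname{osc}_{7Q}u)^p$. In each $7Q$, compare $u$ with the solution $w$ of the homogeneous equation that has the same boundary values. Then
$$\operatorname{osc}_{7Q}w\le\operatorname{osc}_{7Q}u,\qquad|u-w|\le M\ell_Q^{2-n/(n-1)}\le M\ell_Q^{1/2}.$$
Lemma 3, rescaled, and Minkowski's inequality give
$$X_{j+N}\le2^{N(n-2-\gamma)/p}X_j+M2^{j(n/p-1/2)}.$$
Since $(2+\gamma)/p<1/2$, iteration yields
$$X_j^p\le M2^{j(n-2-\gamma)}.\tag{23}$$

*A pointwise bound.* Write $\langle\cdot\rangle_Q$ for the mean over $Q$. Call a dyadic cube $Q$ *rough* if $Q=Q_0$ or
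$$\big\langle|A-\langle A\rangle_{7Q}|^m\big\rangle_{7Q}>\ell_Q^\varkappa.$$
By Poincaré's inequality and (2), $\mathcal D_j$ contains at most $M2^{j(n-m+\varkappa)}$ rough cubes. The sum of their volumes over all $j$ is finite. So almost every $x\in Q_0$ lies in a smallest rough cube.

Fix such a point $x$ that is also a Lebesgue point of $\nabla u$. Let $Q_j\in\mathcal D_j$ contain $x$, and let $Q_i$ be the smallest rough one. Put
$$g_j^2=\langle|\nabla u|^2\rangle_{5Q_j},\qquad e_j^2=\big\langle|\nabla u-\langle\nabla u\rangle_{5Q_j}|^2\big\rangle_{5Q_j},\qquad\phi_j(x)=2^{-j}\langle\Phi^2\rangle_{7Q_j}^{1/2}.$$
Meyers' estimate [4] gives $\bar p=\bar p(n,K)>2$ with $\langle|\nabla u|^{\bar p}\rangle_{4Q_j}^{1/\bar p}\le M(g_j+\phi_j)$.

For $j>i$, let $z$ solve $\operatorname{div}(\langle A\rangle_{7Q_j}\nabla z)=0$ in $4Q_j$ with $z=u$ on the boundary. The cube $Q_j$ is not rough and $A$ is bounded. The energy estimate and Hölder's inequality therefore give, with a fixed $\varkappa'>0$,
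$$\langle|\nabla(u-z)|^2\rangle_{4Q_j}^{1/2}\le M\big(2^{-j\varkappa'}g_j+\phi_j\big).$$
By the interior estimate for the second derivatives of $z$, there is $l=l(n,K)$ such that
$$e_{j+l}\le\tfrac12e_j+M\big(2^{-j\varkappa'}g_j+\phi_j\big),\qquad j>i.$$
Also $e_j\le Mg_i$ for $i\le j\le i+l$, and $g_{j'}\le M\big(g_i+\sum_{j=i}^{j'}e_j\big)$. Summation gives
$$g_{j'}\le M\Big(g_i+\sum_j\phi_j+\sum_{i\le j<j'}2^{-j\varkappa'}g_j\Big).$$
Apply the discrete Gronwall lemma, and estimate $g_i$ by Caccioppoli's inequality. We obtain
$$|\nabla u(x)|\le M\Big(2^i\operatorname{osc}_{7Q_i}u+\sum_j\phi_j(x)\Big).\tag{24}$$

*Integration.* On $Q_0$ we have $\|\phi_j\|_{L_{n-1}}\le M2^{-j}$ and $\phi_j\le M2^{j/(n-1)}$. Hence $\int_{Q_0}\phi_j^{n+1}dx\le M2^{-j}$, and $\sum_j\phi_j$ is bounded in $L_{r_1}(Q_0)$.

Now use (24), Hölder's inequality for the sum over the rough cubes of each generation, and (23):
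$$\int_{Q_0}|\nabla u|^{r_1}dx\le M+M\sum_j2^{j(r_1-n)}\,2^{j(n-m+\varkappa)(1-r_1/p)}\,2^{j(n-2-\gamma)r_1/p}.$$
The coefficient of $j$ in the total exponent is
$$r_1-m-\frac{r_1}p(2+\gamma-m)+\varkappa\Big(1-\frac{r_1}p\Big)=\varkappa\Big(2-r_1-\frac{r_1}p\Big)<0.$$
So the series converges. Theorem 2 is proved.

**Remark 1.** The diagonal form of $A$ and the shape of $\Omega$ were used only for the reflection. The interior estimate holds for every symmetric $A\in W^1_m$ with eigenvalues in $[1,K]$.

**4. The critical growth of the cost.**

**Theorem 3.** *There is $K_0=K_0(n)$ such that, for $K\ge K_0$ and $2\le m<n$, the critical exponent of problem (1)–(3) satisfies*
$$\frac{c}{\sqrt K\log K}\,e^{-C(m-2)\sqrt K}\le r_*(m,K)-m\le\frac{C}{\sqrt K}\,e^{-c(m-2)\sqrt K}.\tag{25}$$
*In particular, $\log\dfrac1{r_*-m}$ is comparable to $\log K+(m-2)\sqrt K$, with constants depending only on $n$.*

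**Proof.** Let $2\le r<r_1$, and let $\vartheta^{(l)}$ be a minimizing sequence with states $u^{(l)}$. By Theorem 2 and condition 2), $J$ is bounded on $V$. After passing to a subsequence:

- $k_i^{(l)}\to k_i$ weakly in $W^1_m$ and almost everywhere;
- $q^{(l)}\to q$ weakly in $L_2$;
- $u^{(l)}\to u$ weakly in $\mathring W^1_2$ and strongly in $L_2$.

The limit control $\vartheta$ lies in $V$. Conditions 1) and 3) give $f(\cdot,u^{(l)},q^{(l)})\to f(\cdot,u,q)$ weakly in $L_2$. Hence $u$ is the state corresponding to $\vartheta$.

Testing the equation for $u^{(l)}$ with $u^{(l)}-u$ shows that $\nabla u^{(l)}\to\nabla u$ in $L_2$. By Theorem 2 and interpolation, the convergence also holds in $L_r$. Condition 2) and Vitali's theorem give $J(\vartheta^{(l)})\to J(\vartheta)$. Thus $r$ is admissible, and $r_*\ge r_1$. This is the lower bound in (25).

For the upper bound put $\delta_0=\max\{m-2,\,C_0K^{-1/2}\}$. For large $K_0$ we have $\delta_0<n-2$. Given $\delta\in(\delta_0,n-2)$, take $k$, $f_0$ and $r$ from Theorem 1, and set $f=0$ and $F=-|\xi|^r$. Conditions 1)–3) hold, but $J=-\infty$ at a feasible control with $k_1=\dots=k_n=k$. So neither this $r$ nor any larger exponent is admissible, and
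$$r_*\le\frac{2+\delta}{1-\alpha}\le2+\delta+2n\alpha.$$

Let $\delta\downarrow\delta_0$. The difference $\delta_0-(m-2)$ is at most $C_0K^{-1/2}$, and it vanishes when $(m-2)\sqrt K\ge C_0$. Together with (7), this gives the upper bound in (25). Theorem 3 is proved.

**Remark 2.** For $n=3$ and $m>3$, the $W^2_2$ estimate of [1] allows every $r<6$ at every contrast. For $2\le m<3$, Theorem 3 shows that the exponents admissible at every contrast are exactly $2\le r\le m$. Decreasing the bound $d$ does not enlarge this range. With the nonnegative integrand $F=|\xi|^r$, the same example gives $J=+\infty$ at a feasible control.

**Remark 3.** The two arguments also measure the set of points of low regularity for measurable coefficients. Let $D(a,K)$ be the supremum of the Hausdorff dimensions of the sets of points $x$ at which $|w(x')-w(x)|=O(|x'-x|^a)$ fails. Here $w$ ranges over local weak solutions of $\operatorname{div}(A\nabla w)=0$ with symmetric $A$, $I\le A\le KI$. For large $K$ and $e^{-c\sqrt K}\le a\le1/K$,
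$$c\,\frac{\log(1/a)}{\sqrt K}\le n-2-D(a,K)\le C\,\frac{\log(1/a)}{\sqrt K}.$$

For the right inequality, use (15) with $\delta=CK^{-1/2}\log(1/a)$, for which $\alpha<a$.

For the left inequality, take $\gamma=\log(1/a)/(4C_3\sqrt K)$ in Lemma 3. Then $ap\le CK^{-3/4}\log K\le\gamma/2$. Iterating (17), we find at most $M\ell^{-(n-2-\gamma/2)}$ cubes of side $\ell=2^{-jN}$ with $\operatorname{osc}_{7Q}w>\ell^a$. Each exceptional point of $Q_0$ lies in the closures of infinitely many such cubes, which gives the dimension bound.

**Remark 4.** We do not determine the best constants in the exponents in (25). We also leave open whether the factor $\log K$ can be removed from the lower bound.
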